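# The Staircase Phenomenon in SGD: How Catapults Move the Tail-Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, stochastic gradient descent (SGD) has a heavy-tailed stationary law, and its tail-index $\alpha$ is set by the stepsize, the batch-size and the curvature. In a neural network, the excursions that create the tail also change the curvature. We determine the effect of this feedback in a two-layer linear network of width $n$ with Gaussian inputs and noisy labels. Loss spikes of order $n$, known as catapults, occur with high probability when $\alpha<2$ and do not occur when $\alpha>2$. In the infinite-variance regime, the tail-index after $n^t$ steps converges in law to a random staircase in $t\in(0,1)$, whose law does not depend on the labels. The staircase stays above the line $2t$ and meets it on a set of zero measure, whose local Hausdorff dimension at $t$ is exactly $t$. Its first steps obey a generalized arcsine law.

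## 1 Introduction

Consider the population least-squares problem
$$\min_{x\in\mathbb R^d}\ \tfrac12\,\mathbb E\big[(a^Tx-y)^2\big].$$
With stepsize $\xi$ and a fresh batch $\Omega_k$ of $b$ samples at each step, SGD is the affine recursion
$$x_k=(I-\xi H_k)x_{k-1}+\xi q_k,\qquad H_k:=\frac1b\sum_{i\in\Omega_k}a_ia_i^T,\quad q_k:=\frac1b\sum_{i\in\Omega_k}a_iy_i. \tag{1.1}$$

Gürbüzbalaban, Şimşekli and Zhu (2021) showed that the stationary law $\nu_\xi$ of (1.1) has a power-law tail even for Gaussian data; see also Hodgkinson and Mahoney (2021). They found three regimes, separated by two stepsizes $\eta_{crit}<\eta_{max}$. In regime (I) the tail-index $\alpha(\xi)$ exceeds 2. In regime (II) the recursion is stable, but $\alpha(\xi)<2$. In regime (III) it is unstable. Damek and Mentemeier (2024) completed and generalized the proofs, and later work treats multi-pass SGD (Pavasovic et al., 2023) and diffusion models (Jiao and Keller-Ressel, 2024).

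In these works the curvature is a fixed parameter. In a network it depends on the weights, and large excursions change it. This leads to our question: *how does the tail-index evolve when SGD can change the curvature that determines it?*

The simplest model of this feedback is the wide two-layer linear network of Lewkowycz et al. (2020). There the loss can rise to the order of the width and come back down at a flatter point, an event they called a *catapult*. Gürbüzbalaban et al. (2021) suspected that the catapult phase corresponds to their regime (II). Zhu et al. (2024) identified the loss spikes of SGD with catapults empirically.

The closest rigorous work is by Gess and Heydecker (2026), on univariate networks without label noise. They show that a large spike is typical when a Lyapunov exponent is positive, and that its probability is polynomially small in the width when the exponent is negative. Their threshold is therefore the analogue of $\eta_{max}$. A separate literature shows that label noise flattens the minimum through a slow drift when the stepsize is small (Blanc et al., 2020; Li et al., 2022; Zhang et al., 2026).

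**Contributions.** We describe the whole sequence of catapults in regime (II). An excursion to $\|x\|^2\approx n$ takes about $n^{\alpha/2}$ steps to appear, so one might guess that $\alpha\approx2\log k/\log n$ at step $k$. This guess turns out to be only a lower envelope. We prove the following.

(i) With label noise, the catapult threshold is the infinite-variance threshold $\eta_{crit}$. Above it, asymptotically all flattening is done by catapults, and below it none is (Theorem 2).

(ii) The curvature lost in one catapult has a limiting measure, with a power law of exponent $\alpha/2$ at small sizes (Theorem 3).

(iii) On the time scale $k=n^t$, the tail-index converges to a random staircase built from these measures (Theorem 4). The predictor converges to the corresponding mixture of the laws $\nu_\xi$ (Corollary 5).

(iv) The staircase moves on a fractal set of times, whose local dimension is half the current tail-index (Theorem 6).

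## 2 Technical Background

Throughout, $\mathcal N$ is a Poisson random measure on $(0,\infty)^2$ with Lebesgue intensity.

**Stable subordinators.** For $c>0$ and $\theta\in(0,1)$, the process
$$u\mapsto\int_{(0,u]\times(0,\infty)}c\,\omega^{-1/\theta}\,\mathcal N(du',d\omega)$$
is a $\theta$-stable subordinator. Almost surely it maps every nondegenerate time interval onto a set of Hausdorff dimension $\theta$. It jumps strictly across the level 1, and the reciprocal of its first value above 1 has the $\mathrm{Beta}(\theta,1-\theta)$ law (Bertoin, 1996, Chapter III).

**Jump equations.** Let $j:\mathbb R\times(0,\infty)\to[0,\infty)$ be bounded and measurable, with $\sup_\xi\int j(\xi,\omega)\,d\omega<\infty$ and
$$\int|j(\xi,\omega)-j(\tilde\xi,\omega)|\,d\omega\le C\Delta\log(e+1/\Delta),\qquad \Delta=|\xi-\tilde\xi|. \tag{2.1}$$
Then the equation
$$\Xi(u)=\Xi(0)-\int_{(0,u]\times(0,\infty)}j(\Xi(u'-),\omega)\,\mathcal N(du',d\omega) \tag{2.2}$$
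has a pathwise unique solution. Its law is the only càdlàg solution of the martingale problem for
$$\mathcal Af(\xi):=\int\big[f(\xi-j(\xi,\omega))-f(\xi)\big]\,d\omega,\qquad f\in C_c^2(\mathbb R).$$
Pathwise uniqueness is Bihari's inequality applied to $\mathbb E|\Xi-\tilde\Xi|$, since the modulus in (2.1) is concave and its reciprocal is not integrable at 0. The rest follows from Ethier and Kurtz (1986, Theorem 4.5.4), the equivalence of weak solutions and martingale problems (Kurtz, 2011), and the Yamada–Watanabe theorem.

**Harmonic functions of random walks.** If $S$ has a density on $\mathbb R$, then every bounded continuous $U$ with $U(y)=\mathbb EU(y+S)$ for all $y$ is constant (Choquet and Deny, 1960).

## 3 Setup and Main Theoretical Results

The network maps $a$ to $n^{-1/2}v^TWa$, with $W\in\mathbb R^{n\times d}$ and $v\in\mathbb R^n$. Its predictor is $x=n^{-1/2}W^Tv$. SGD on both layers with stepsize $\eta$ reads
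$$W_k=W_{k-1}-v_{k-1}g_k^T,\qquad v_k=v_{k-1}-W_{k-1}g_k,\qquad g_k:=\eta n^{-1/2}(H_kx_{k-1}-q_k).$$
We fix $d$, $b$ and $\eta$, let $n\to\infty$, and assume the following.

- **(A1)** The samples are i.i.d., and $a_i\sim N(0,I_d)$.
- **(A2)** $y_i=f_\star(a_i)+\varepsilon_i$ has finite moments of all orders. The noise $\varepsilon_i$ is independent of $a_i$ and has unbounded support.
- **(A3)** The initialization is independent of the data. Either $W_0=0$ and $\|v_0\|^2/n\to1$, or $d=1$ and the entries of $W_0$ and $v_0$ are i.i.d. $N(0,1/2)$.

Inputs of variance $\sigma^2$ are covered by replacing $\eta$ with $\eta\sigma^2$ and rescaling the labels.

Under (A3) the dynamics close in $d+1$ variables $(s_k,w_k)\in\mathbb R\times\mathbb R^d$. In the first case, $v_k=\sqrt{n/\eta}\,s_ke$ and $W_k=\sqrt{n/\eta}\,ew_k^T$ for a fixed unit vector $e$. In the second, $v_k\pm W_k=\sqrt{n/\eta}\,(s_k\pm w_k)e_\pm$ for fixed unit vectors $e_\pm$. In both cases $x_k=\sqrt n\,s_kw_k/\eta$, and
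$$w_k=w_{k-1}-s_{k-1}g_k,\qquad s_k=s_{k-1}-\langle w_{k-1},g_k\rangle,\qquad g_k=s_{k-1}H_kw_{k-1}-\eta n^{-1/2}q_k. \tag{3.1}$$
Define
$$\xi_k:=s_k^2,\qquad z_k:=\|w_k\|^2,\qquad \kappa_k:=\xi_k-z_k.$$
Then $\xi_0\to\eta$ and $z_0\to0$ in probability, and
$$w_{k+1}=(I-\xi_kH_{k+1})w_k+\eta n^{-1/2}s_kq_{k+1}. \tag{3.2}$$

The neural tangent kernel has matrix $(\xi_kI+w_kw_k^T)/\eta$. So while $z_k$ is small, $\xi_k$ is the stepsize times the curvature, and $x_k$ approximately follows (1.1) with stepsize $\xi_k$. Since $\|x_k\|^2=n\xi_kz_k/\eta^2$, a catapult is an excursion of $z_k$ to order one.

Between catapults $\kappa_k\approx\xi_k$, and $\kappa_k$ has the advantage of being monotone while it is positive. Indeed, (3.1) gives $\kappa_k-\kappa_{k+1}=\xi_k\|g_{k+1}\|^2-\langle w_k,g_{k+1}\rangle^2$, so that
$$\kappa_k\|g_{k+1}\|^2\le\kappa_k-\kappa_{k+1}\le\xi_k\|g_{k+1}\|^2. \tag{3.3}$$
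Kreisler et al. (2023) used monotonicity of this kind for gradient descent. We write
$$T_\lambda:=\inf\{k:\kappa_k<\lambda\},\qquad \tau_r:=\inf\{k:z_k>r\}.$$

For the linear recursion (1.1), put
$$m(\xi,p):=\mathbb E\|(I-\xi H_1)e_1\|^{2p},\qquad \rho(\xi):=\mathbb E\log\|(I-\xi H_1)e_1\|.$$
When $\rho(\xi)<0$, the tail-index is $\alpha(\xi)=2\theta(\xi)$, where $\theta(\xi)$ is the positive root of $m(\xi,\cdot)=1$. It equals 2 at $\eta_{crit}=2b/(d+b+1)$. Gürbüzbalaban et al. (2021) proved that it decreases in the stepsize where $\alpha\ge1$. We need this on the whole stable range.

**Proposition 1.** *There is $\eta_{max}\in(\eta_{crit},\infty)$ such that $\rho(\xi)<0$ exactly when $\xi<\eta_{max}$. On $(0,\eta_{max})$ the function $\theta$ is smooth and $\theta'<0$.*

We set $\theta:=0$ on $[\eta_{max},\infty)$. By convexity, $m(\xi,p)-1$ then has the sign of $p-\theta(\xi)$ for all $\xi,p>0$. Regime (II) is the interval $\mathcal I:=(\eta_{crit},\eta_{max})$. All proofs are in the Appendix.

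**The catapult threshold.** The first theorem shows that the mechanism of flattening changes at $\eta_{crit}$.

**Theorem 2.** *(i) Let $0<\lambda<\eta<\eta_{crit}$. Then $T_\lambda/n$ and $n/T_\lambda$ are tight, and $\mathbb P(\tau_r\le T_\lambda)\to0$ for every $r>0$.*

*(ii) Let $\eta_{crit}<\lambda<\eta$ and $\theta(\lambda)<p<1$. Let*
$$Q_r:=\sum_{k<T_\lambda}(\kappa_k-\kappa_{k+1})\mathbf 1\{z_k\le r\}$$
*be the flattening done outside spikes of height $r$. There is $C$ such that, for large $n$ and all $r\le1$,*
$$\mathbb ET_\lambda\le Cn^p,\qquad \mathbb EQ_r\le C(r+1/n)^{1-p},\qquad \mathbb P(\tau_r\ge T_\lambda)\le C(r+1/n)^{1-p}.$$

**The size of a catapult.** With Gaussian inputs a catapult can end in divergence, so we need a stopping rule. Fix an arbitrarily small floor $0<\underline\eta<\min(\eta,\eta_{crit})$, and put
$$T:=T_{\underline\eta},\qquad \bar\kappa_k:=\max\big(\underline\eta,\ \min_{l\le k}\kappa_l\big).$$
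Thus $\bar\kappa_k=\kappa_k$ for $k<T$, and $\bar\kappa_k=\underline\eta$ afterwards. Divergent runs hit the floor, by Lemma 7(b).

To isolate one catapult, set $q_k=0$ in (3.1). We call this the *free chain*. It does not involve $n$, and by rotation invariance $(\xi_k,z_k)$ is Markov. Started from $(\xi,z)$, its total drop is
$$D:=\xi-\lim_k\bar\kappa_k.$$
Let $\mathcal L$ be the set of 1-Lipschitz functions $\psi$ on $[0,\infty)$ with $\psi(0)=0$.

**Theorem 3.** *For each $\xi\in\mathcal I$ there is a measure $\mu_\xi$ on $(0,\xi-\underline\eta]$ with the following properties, uniformly in $\psi\in\mathcal L$ and in $\xi,\tilde\xi$ in any compact interval $J\subset\mathcal I$.*

*(i) $z^{-\theta(\xi)}\,\mathbb E_{\xi,z}\psi(D)\to\mu_\xi(\psi)$ as $z\to0$.*

*(ii) $|\mu_\xi(\psi)-\mu_{\tilde\xi}(\psi)|\le C\Delta\log(e+1/\Delta)$, where $\Delta=|\xi-\tilde\xi|$.*

*(iii) $\delta^{\theta(\xi)}\mu_\xi(\delta,\infty)\to c(\xi)$ as $\delta\to0$, for a positive continuous function $c$.*

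The order $z^{\theta}$ corresponds to the polynomial spike probability of Gess and Heydecker (2026). Part (i) identifies the limiting law of the outcome, and part (ii) allows infinitely many catapults to be composed.

**The staircase.** Let $\eta\in\mathcal I$ and
$$j(\xi,\omega):=\inf\{\delta>0:\mu_\xi(\delta,\infty)\le\omega\}.$$
The left side of (2.1) equals $\sup_{\psi\in\mathcal L}|\mu_\xi(\psi)-\mu_{\tilde\xi}(\psi)|$. Hence (2.2) with $\Xi(0)=\eta$ has a unique solution up to its exit from any compact subinterval of $\mathcal I$. By Theorem 3(iii), $\Xi$ is strictly decreasing and passes below every $\lambda>\eta_{crit}$. We run it until it reaches $[\underline\eta,\eta_{crit}]$, by a jump or in the limit. Let $\mathcal R$ be the closure of its set of values, and define
$$\mathcal C:=\theta(\mathcal R),\qquad \Theta(t):=\inf\big(\mathcal C\cap(t,\infty)\big),\quad 0<t<1.$$
The law of $\Theta$ depends on $\eta$, $b$, $d$ and the floor. It does not depend on $f_\star$ or on the noise. Our main result is the following.

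**Theorem 4.** *Let $\eta\in\mathcal I$ and $\alpha_k:=\alpha(\bar\kappa_k)$. As $n\to\infty$,*
$$\big(\alpha_{\lfloor n^t\rfloor}\big)_{0<t<1}\ \Longrightarrow\ \big(2\Theta(t)\big)_{0<t<1}$$
*in finite-dimensional distributions. Each fixed $t$ is almost surely a continuity point of $\Theta$.*

In particular, regime (II) is transient. The tail-index keeps its initial value for $n^{\alpha(\eta)/2+o(1)}$ steps, and by step $n$ it is at least $2-o(1)$ or the run has hit the floor. The next result justifies calling $\alpha_k$ the tail-index of the network at step $k$.

**Corollary 5.** *Let $\eta\in\mathcal I$, $0<t<1$, $k=\lfloor n^t\rfloor$ and $K:=\theta^{-1}(\Theta(t))$. For every continuous $\varphi$ with $\varphi(\underline\eta)=0$ and every bounded Lipschitz $\chi$ on $\mathbb R^d$,*
$$\mathbb E\big[\varphi(\bar\kappa_k)\chi(x_k)\big]\to\mathbb E\big[\varphi(K)\,\nu_K(\chi)\big].$$

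The function $\Theta$ satisfies $\Theta(t)\ge t$ and is constant on the gaps of $\mathcal C$. Although $\mu_\xi$ is not explicit, the fine structure of $\mathcal C$ is.

**Theorem 6.** *Let $\eta\in\mathcal I$ and $\theta_0:=\alpha(\eta)/2=\min\mathcal C$.*

*(i) Almost surely $\mathcal C$ has Lebesgue measure zero, and for every $t\in\mathcal C\cap(0,1)$,*
$$\lim_{h\downarrow0}\dim_H\big(\mathcal C\cap(t-h,t+h)\big)=t.$$

*(ii) $\mathcal C$ meets each open subinterval of $(\theta_0,1)$ with positive probability.*

*(iii) As $t\downarrow\theta_0$,*
$$\frac{t-\theta_0}{\Theta(t)-\theta_0}\ \Longrightarrow\ \mathrm{Beta}(\theta_0,1-\theta_0).$$

So the tail-index remains random at infinite width, and for almost every $t$ it is strictly larger than $2t$.

**Further Discussions.** The proof of Theorem 3 adapts the implicit renewal method of Goldie (1991) to a multiplier whose law moves with the chain. Jump processes with a position-dependent stable index were studied by Barral et al. (2010) and Yang (2018), and Theorem 6(i) uses the comparison with stable subordinators that is familiar from that setting. Arcsine laws are the usual signature of aging in trap models (Ben Arous and Černý, 2008). Here the index of the subordinator is not a parameter of the model. It is produced by the algorithm, and it equals the logarithmic time.

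## 4 Conclusion and Future Directions

When SGD can change its own curvature, the infinite-variance regime is where catapults begin, and the catapults eventually end that regime. The tail-index rises along a random fractal staircase in logarithmic time.

Several cases are not covered. (i) For $d\ge2$ we initialize the first layer at zero, which keeps it of rank one. With two random layers, a catapult makes the kernel anisotropic, and we expect a matrix-valued limit. (ii) We do not treat $\eta=\eta_{crit}$, and in regime (III) we prove only Theorem 2(ii). (iii) We do not follow a run after it hits the floor. (iv) We report no experiments, and whether the staircase appears in nonlinear networks is open.

## Appendix A. Proofs of Main Results

We condition on the initialization, so that $\xi_0\to\eta$ and $z_0\to0$ are deterministic. We write $\mathcal F_k$ for the history up to step $k$. Constants $c,C>0$ may depend on the data law, on $b,d,\eta,\underline\eta$, and on fixed exponents and compact intervals. They do not depend on $n$, on the state, or on $\psi\in\mathcal L$. The lemmas of Appendix B use only Section A.1.

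### A.1 Proof of Proposition 1

For a unit vector $e$, conditioning on the numbers $a_i^Te$ gives
$$\langle e,H_1e\rangle=X/b,\qquad \|H_1e\|^2=X(X+Y)/b^2,$$
with independent $X\sim\chi^2_b$ and $Y\sim\chi^2_{d-1}$, as in Gürbüzbalaban et al. (2021). Put $B:=X/(X+Y)$ and $\Gamma:=\xi(X+Y)/b$. These variables are independent, and the law of $B\in(0,1]$ does not depend on $\xi$. The density $\gamma_\xi$ of $\Gamma$ is gamma, with shape $(b+d-1)/2$ and scale $2\xi/b$. We have
$$\xi\langle e,H_1e\rangle=B\Gamma,\qquad \xi^2\|H_1e\|^2=B\Gamma^2,\qquad N:=\|(I-\xi H_1)e\|^2=1+B\Gamma(\Gamma-2). \tag{A.1}$$
For $\xi,\tilde\xi$ in a compact subset of $(0,\infty)$, there is a gamma density $\bar\gamma$ such that
$$|\gamma_\xi-\gamma_{\tilde\xi}|\le C|\xi-\tilde\xi|\,\bar\gamma. \tag{A.2}$$

Let $\phi=N^p-1$ or $\phi=\log N$. The latter is integrable because $N\ge B(1-\Gamma)^2$. In both cases $\phi$ has the sign of $\Gamma-2$. Differentiating the density shows that, at any $\xi$ with $\mathbb E_\xi\phi=0$,
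$$\partial_\xi\mathbb E_\xi\phi=\frac b{2\xi^2}\,\mathbb E_\xi[\phi\,\Gamma]=\frac b{2\xi^2}\,\mathbb E_\xi[\phi\,(\Gamma-2)]>0. \tag{A.3}$$

So $\rho$ has at most one zero. Since $m(\xi,1)=1-2\xi(1-\xi/\eta_{crit})$, Jensen's inequality gives $\rho<0$ on $(0,\eta_{crit}]$. Moreover,
$$2\rho(\xi)\ge\mathbb E\log B+2\log\xi+2\,\mathbb E\log\big|(X+Y)/b-1/\xi\big|.$$
The last expectation is bounded below, because the density of $X+Y$ lies in $L^{3/2}$. Hence $\rho(\xi)\to\infty$, which gives $\eta_{max}$.

For $\xi<\eta_{max}$, the function $m(\xi,\cdot)$ is strictly convex, starts at 1 with negative slope, and tends to infinity. It has a unique positive root, at which $\dot m(\xi):=\partial_pm(\xi,\theta(\xi))>0$. The function $m$ is smooth on $(0,\infty)^2$, so (A.3) and the implicit function theorem finish the proof. ∎

### A.2 Proof of Theorem 2

(i) Take $\underline\eta=\lambda/2$. Before $T_\lambda$, at most $Cn$ steps can lower $\kappa$ by $c/n$ or more. Lemma 7(c) therefore gives $\mathbb ET_\lambda\le Cn$.

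Choose $\eta'\in(\eta,\eta_{crit})$. Lemma 9, with level $\eta'$ and exponent 1, gives $\mathbb P(T_\lambda\le\delta n)\le C(z_0+\delta)$. With an exponent $p\in(1,\theta(\eta'))$, it gives for small $r$
$$\mathbb P(\tau_r\le T_\lambda)\le\mathbb P(T_\lambda>An)+r^{-p}\big(z_0^p+CAn^{1-p}\big).$$
Let $n\to\infty$ and then $A\to\infty$. Larger values of $r$ follow by monotonicity.

(ii) The first bound is contained in Lemma 8. On $\{z_k\le r\}$ we have $z_k+1/n\le(r+1/n)^{1-p}(z_k^p+n^{-p})$, so Lemmas 7(a) and 8 give
$$\mathbb EQ_r\le C\,\mathbb E\sum_{k<T_\lambda}(z_k+1/n)\mathbf 1\{z_k\le r\}\le C(r+1/n)^{1-p}. \tag{A.4}$$
If $\tau_r\ge T_\lambda$, then $Q_r\ge\kappa_0-\lambda$. Markov's inequality gives the last bound. ∎

### A.3 Proof of Theorem 3

Write $\theta=\theta(\xi)$ and $G_\xi(z):=\mathbb E_{\xi,z}\psi(D)$. For $y\in\mathbb R$ let $U_\xi(y):=e^{-\theta y}G_\xi(e^y)$. Both $G_\xi$ and $U_\xi$ are bounded by $C$, the latter by Lemma 10(b).

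**An approximate renewal equation.** We claim that
$$|G_\xi(z)-\mathbb E_\xi G_\xi(zN)|\le Cz. \tag{A.5}$$
It suffices to treat small $z$. Let $J'\subset\mathcal I$ be a compact interval containing $J$ in its interior. By (B.2), $|\xi-\xi_1|+|\xi-\kappa_1|\le Cz(1+\Gamma^2)$. So outside an event of probability at most $Cz$, we have $\xi_1\in J'$ and $T>1$. In that case $D=\xi-\xi_1+D'$, where $D'$ is the drop of the chain started from $(\xi_1,zN)$. Lemma 11 gives $|G_{\xi_1}(zN)-G_\xi(zN)|\le C|\xi-\xi_1|$, and (A.5) follows.

Let $S$ have the law of $\log N$ under the probability measure $N^\theta\,\mathbb P_\xi$. It has a density $f_\xi$, mean $\dot m(\xi)>0$, and bounded second moment. By (A.2) and the smoothness of $\theta$,
$$\int(1+|y|)\,|f_\xi(y)-f_{\tilde\xi}(y)|\,dy\le C\Delta. \tag{A.6}$$
In these terms, (A.5) reads
$$|U_\xi(y)-\mathbb EU_\xi(y+S)|\le Ce^{(1-\theta)y}. \tag{A.7}$$

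The function $I_\xi(y):=\mathbb E\int_0^SU_\xi(y+y')\,dy'$ is absolutely continuous, with derivative $\mathbb EU_\xi(y+S)-U_\xi(y)$, and it vanishes at $+\infty$. Since $\theta<1$, it has a limit at $-\infty$, which we write as $\dot m(\xi)A_\xi(\psi)$. Thus
$$|I_\xi(y)-\dot m(\xi)A_\xi(\psi)|\le Ce^{(1-\theta)y}, \tag{A.8}$$
$$\dot m(\xi)A_\xi(\psi)=\int_0^\infty\big[G_\xi(z)-\mathbb E_\xi G_\xi(zN)\big]z^{-1-\theta}\,dz. \tag{A.9}$$

**Proof of (i).** Take any sequences $\xi_l\to\xi$ in $J$, $\psi_l\in\mathcal L$ and $y_l\to-\infty$. Let $V_l:=U_{\xi_l}(y_l+\cdot)$, formed with $\psi_l$. Along a subsequence, $V_l$ converges weak-$*$ in $L^\infty$ to some $V$.

By (A.6) and (A.7), $V_l(y)\to\bar V(y):=\mathbb EV(y+S)$ for every $y$. Hence $V=\bar V$ almost everywhere. So $\bar V$ is bounded, continuous and harmonic for $S$, and it is constant by the Choquet–Deny theorem.

Dominated convergence and (A.6) give $I_{\xi_l}(y_l)\to\dot m(\xi)\bar V$. By (A.8), $V_l(0)-A_{\xi_l}(\psi_l)\to0$. This proves that $z^{-\theta}G_\xi(z)\to A_\xi(\psi)$ uniformly.

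By Lemma 10(b), the measures $z^{-\theta}u\,\mathbb P_{\xi,z}(D\in du)$ on $[0,\xi-\underline\eta]$ give mass at most $C\delta^{1-\theta}$ to $[0,\delta]$. A weak limit point as $z\to0$ therefore has the form $u\,\mu_\xi(du)$, with no atom at 0. Since $\psi(u)/u$ is bounded and continuous on $(0,\infty)$, we get $A_\xi(\psi)=\mu_\xi(\psi)$. We also get
$$\int(u\wedge\delta)\,\mu_\xi(du)\le C\delta^{1-\theta}\qquad(\delta>0). \tag{A.10}$$

**Proof of (ii).** Let $\tilde\xi<\xi$. Then
$$U_\xi(y)-U_{\tilde\xi}(y)=e^{-\theta y}\big(G_\xi-G_{\tilde\xi}\big)(e^y)+U_{\tilde\xi}(y)\big(e^{(\theta(\tilde\xi)-\theta)y}-1\big).$$
If $\Delta|y|\le1$, Lemma 11 bounds this in absolute value by $C\Delta(1+|y|)$. If $\Delta|y|>1$, the same bound holds because both functions are bounded. With (A.6), we obtain $|I_\xi(y)-I_{\tilde\xi}(y)|\le C\Delta(1+|y|)$.

Take $y=-C'\log(e+1/\Delta)$, with $C'$ large enough that the error in (A.8) is at most $C\Delta$. Since $\dot m$ is smooth and positive, (ii) follows.

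**Proof of (iii).** Let $\psi$ be bounded, nondecreasing and Lipschitz, with $\psi(0)=0$. Put $G^\delta(z):=\mathbb E_{\xi',\delta z}\psi(D/\delta)$. Applying (A.9) at $\xi'$ to $\delta\psi(\cdot/\delta)$ and rescaling gives
$$\dot m(\xi')\,\delta^{\theta(\xi')}\!\int\psi(u/\delta)\,\mu_{\xi'}(du)=\int_0^\infty\big[G^\delta(z)-\mathbb E_{\xi'}G^\delta(zN)\big]z^{-1-\theta(\xi')}\,dz.$$
By (A.5), the bracket is at most $C_\psi(z\wedge1)$ in absolute value, uniformly in $\delta$.

Let $(\xi',\delta)\to(\xi,0)$. We claim that $D/\delta\Rightarrow zR$, where
$$R:=2\sum_{l\ge1}N_1\cdots N_{l-1}B_l\Gamma_l$$
is built from i.i.d. copies of (A.1) under $\mathbb P_\xi$. The series converges because $\rho(\xi)<0$.

For fixed $k$, (B.2) shows that $\mathbb P(T\le k)\to0$, that $(\xi'-\xi_k)/\delta$ converges in law to $z$ times the $k$-th partial sum of $R$, and that $z_k/\delta\Rightarrow zN_1\cdots N_k$. By Lemma 10(b), the remaining drop $D'$ satisfies $\mathbb E[(D'/\delta)\wedge1\mid\mathcal F_k]\le C(z_k/\delta)^{\theta(\xi')}$. Since $N_1\cdots N_k\to0$ almost surely, the claim follows.

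Write $R=2B_1\Gamma_1+N_1R'$, where $R'$ is a copy of $R$ independent of $(B_1,\Gamma_1)$. By dominated convergence and Tonelli's theorem, the right side above converges to
$$\mathbb E\big[R^\theta-(N_1R')^\theta\big]\int_0^\infty\psi(u)u^{-1-\theta}\,du.$$
The expectation is positive, and it is at most $\mathbb E(2B_1\Gamma_1)^\theta<\infty$. Approximating $\mathbf 1_{(1,\infty)}$ from both sides gives (iii) with
$$c(\xi)=\frac{\mathbb E[R^\theta-(N_1R')^\theta]}{\theta\,\dot m(\xi)}.$$
The limit holds jointly in $(\xi',\delta)$, so it is uniform on $J$ and $c$ is continuous. ∎

### A.4 Proof of Theorem 4

Fix $\eta_{crit}<\lambda<\eta<\eta'<\eta_{max}$, $J=[\lambda,\eta']$ and $p\in(\theta(\lambda),1)$. Outside $J$, replace $\mu_\xi$ by its value at the nearest endpoint. Then (2.2) is well posed globally, and $\Xi$ is unchanged up to and including its first passage below $\lambda$. By Theorem 3(ii) and (A.10), the functions $\mathcal Af$, for 1-Lipschitz $f$, are uniformly bounded and equicontinuous.

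We first identify the sequence of curvatures on an artificial clock, and then restore real time.

**Step 1: one block.** For small $r$, put $r':=r^{(1-p)/2}$. Consider starting states with $\xi\in J$, $\kappa\ge\lambda$ and $r\le z\le r'$, and write $\ell:=z^{\theta(\xi)}$. We claim that there are $L=L(r)$ and $\epsilon_r$, with $\epsilon_r\to0$ as $r\to0$, such that for $n\ge n(r)$, all such states and all 1-Lipschitz $f$,
$$|\mathbb Ef(\bar\kappa_L)-f(\kappa)-\ell\,\mathcal Af(\kappa)|\le\epsilon_r\ell,\qquad \mathbb P(z_L\ge r,\ T>L)\le r^2. \tag{A.11}$$

For the free chain and $L=\infty$, the first bound follows from Theorem 3(i) with $\psi(u)=f(\xi-u)-f(\xi)$, because $\xi-\kappa=z=o(\ell)$. By Lemma 10(a) and (b), both $\mathbb E[\bar\kappa_L-\bar\kappa_\infty]$ and the probability in (A.11) are at most $r^2/2$ for large $L$.

Fix such an $L$. The first $L$ steps of (3.1) depend continuously on $(s_0,w_0,n^{-1/2})$, and the starting states form a compact set. The variable $\bar\kappa_L$ is a bounded continuous function of the path, and the event in (A.11) is closed. So both bounds pass to the chain with labels for large $n$.

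**Step 2: the artificial clock.** Let $r=r_n\to0$ so slowly that $n\ge n(r)$, $L\le\log n$ and $r\ge\max(z_0,1/n)$. Put $k_0:=-L$ and
$$k_{i+1}:=\inf\{k\ge k_i+L:\ z_k>r\ \text{ or }\ k\ge T_\lambda\}.$$
Let $i_*$ be the first $i\ge1$ with $k_i\ge T_\lambda$ or $z_{k_i}>r'$. For $1\le i<i_*$, the bounds (A.11) apply to the block $[k_i,k_i+L]$. By Lemma 8, $\mathbb Ei_*\le Cr^{-p}$. The total drop of $\bar\kappa$ outside these blocks, up to time $k_{i_*}$, is at most $Q_r$, and $\mathbb EQ_r\to0$.

Let $E_n$ be the event that, for every $1\le i\le i_*$, either $z_{k_i}\le r'$ or $k_i\ge T$. It can fail in two ways.

- A block ends with $z>r$ before time $T$. This has probability at most $Cr^{2-p}$.
- Some $k<T_\lambda$ has $z_k\le r$ and $z_{k+1}>r'$. By Lemma 7(a) and (A.4), this has probability at most $Cr^{1-p}/r'$.

So $\mathbb P(E_n)\to1$. On $E_n$ we have $k_{i_*}\ge T_\lambda$.

Put $\zeta_i:=\bar\kappa_{k_i}$, $\ell_i:=z_{k_i}^{\theta(\xi_{k_i})}$ and $u_i:=\ell_1+\dots+\ell_i$. Define $\Xi_n:=\zeta_i$ on $[u_{i-1},u_i)$ for $1\le i<i_*$. From time $u_{i_*-1}$ on, let $\Xi_n$ follow (2.2) from $\zeta_{i_*}$, with independent noise.

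Each $\ell_i$ is $\mathcal F_{k_i}$-measurable, and $r\le\ell_i\le(r')^{\theta(\eta')}$. The index in use at clock time $u$ is therefore a bounded stopping time for $(\mathcal F_{k_i})_i$. By (A.11) and optional sampling, for 1-Lipschitz $f$ the process
$$f(\Xi_n(u))-f(\Xi_n(0))-\int_0^u\mathcal Af(\Xi_n(u'))\,du'$$
is a martingale plus a remainder. The expected supremum of the remainder on $[0,u]$ is at most
$$\epsilon_ru+C(r')^{\theta(\eta')}+\mathbb EQ_r\to0.$$

Take $f(\xi)=\xi$. Since $\Xi_n$ is monotone, $\mathbb E|\Xi_n(\varsigma+h)-\Xi_n(\varsigma)|\le Ch+o(1)$ for uniformly bounded stopping times $\varsigma$. Also $\Xi_n(0)\to\eta$ in probability. By the criterion of Aldous (1978), $(\Xi_n)$ is tight in the Skorokhod $J_1$ topology. Every limit point solves the martingale problem for $\mathcal A$, so $\Xi_n\Rightarrow\Xi$.

**Step 3: first passages.** For $\lambda'\in(\lambda,\eta)$, let $\Lambda(\lambda')$ be the supremum of the values of $\Xi$ below $\lambda'$. Define $\Lambda_n(\lambda')$ in the same way from $\Xi_n$.

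The function $\Lambda$ is discontinuous at $\lambda'$ only if $\Xi(u-)=\lambda'>\Xi(u)$ for some $u$. Being strictly decreasing, $\Xi$ spends zero time at $\lambda'$. By the compensation formula, such a jump has probability zero.

Convergence in $J_1$ implies convergence of the closed ranges. Hence $\Lambda_n(\lambda')\Rightarrow\Lambda(\lambda')$, jointly for finitely many levels. On $E_n$, $\Lambda_n(\lambda')$ is the first $\zeta_i$ below $\lambda'$.

**Step 4: real time.** Let $\theta(\eta)<t<\theta(\lambda)$, and choose $\lambda<\lambda_-<\theta^{-1}(t)<\lambda_+<\eta$. We claim that
$$\Lambda_n(\lambda_-)-o_{\mathbb P}(1)\ \le\ \bar\kappa_{\lfloor n^t\rfloor}\ \le\ \Lambda_n(\lambda_+)+o_{\mathbb P}(1). \tag{A.12}$$

For the upper bound, let $i$ be the first index with $\zeta_i<\lambda_+$. With probability tending to one, $i\ge2$ and $k_{i-1}<T_{\lambda_+}$. Since $\theta(\lambda_+)<t$, Theorem 2(ii) gives $T_{\lambda_+}+L\le n^t$ with probability tending to one. On these events,
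$$\bar\kappa_{\lfloor n^t\rfloor}\le\bar\kappa_{k_{i-1}+L}\le\zeta_i+Q_r.$$

For the lower bound, let $i$ be the first index with $\zeta_i<\lambda_-$. On $E_n$, either $k_i\ge T$ or $z_{k_i}\le r'$. In the first case $\bar\kappa$ no longer moves. In the second, apply Lemma 9 at time $k_i$, with level $\lambda_-$ and an exponent $p'\in(t,\theta(\lambda_-))$. The expected drop in the next $\lfloor n^t\rfloor$ steps is at most $C((r')^{p'}+n^{t-p'})\to0$. Since $\bar\kappa_{\lfloor n^t\rfloor}\ge\bar\kappa_{k_i+\lfloor n^t\rfloor}$, this proves (A.12).

Let $\lambda_\pm\to\theta^{-1}(t)$. By Step 3,
$$\theta(\bar\kappa_{\lfloor n^t\rfloor})\Rightarrow\theta\big(\Lambda(\theta^{-1}(t))\big)=\Theta(t),$$
jointly for finitely many $t$, and each such $t$ is almost surely a continuity point. Taking $\lambda$ close to $\eta_{crit}$ covers all $t\in(\theta(\eta),1)$.

For $t\le\theta(\eta)$ we have $\Theta(t)=\theta(\eta)$. Since $\Xi$ is right-continuous and strictly decreasing, $\Theta(t')\to\theta(\eta)$ as $t'\downarrow\theta(\eta)$. Monotonicity of $\bar\kappa$ then gives the result for these $t$. ∎

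### A.5 Proof of Corollary 5

We may assume that $\varphi$ vanishes below $\underline\eta+\delta$ for some $\delta>0$. Theorem 4 gives $\bar\kappa_{\lfloor k/2\rfloor}-\bar\kappa_{k+1}\to0$ in probability. Fix $\eta'\in(\eta,\eta_{max})$ and $0<p<\min(\theta(\eta'),1/2)$, and take $r_0$ from Lemma 9.

Suppose that some $l\in[k/2,k]$ has $z_l>r_0$ and $\bar\kappa_l\ge\underline\eta+\delta$. By Lemma 7(b) at the first such $l$, the next step lowers $\bar\kappa$ by at least $\delta$ with conditional probability at least $c$. So such an $l$ exists with probability tending to zero.

Iterating (B.1) from time $\lceil k/2\rceil$ now gives, for every fixed $L$,
$$\limsup_n\ \mathbb P\big(\|x_{k-L}\|>M,\ \bar\kappa_{k-L}\ge\underline\eta+\delta\big)\le CM^{-2p},$$
with $C$ independent of $L$ and $M$.

When $\|x_{k-L}\|\le M$ and $\bar\kappa_{k-L}\ge\underline\eta+\delta$, (3.1) shows that $s$ changes by $O_{\mathbb P}(1/n)$ in the last $L$ steps. By (3.2), the predictor then follows (1.1) with stepsize $\bar\kappa_{k-L}$, up to $o_{\mathbb P}(1)$.

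Two copies of (1.1) driven by the same data contract in $\mathbb E\|\cdot\|^{2p}$ by the factor $m(\xi,p)\le1-c$, uniformly for $\xi\in[\underline\eta,\eta']$. So the law after $L$ steps converges to $\nu_\xi$, uniformly in $\xi$ and in starting points of norm at most $M$. In particular $\nu_\xi(\chi)$ is continuous in $\xi$. Apply Theorem 4 as $n\to\infty$, then let $L\to\infty$, and then $M\to\infty$. ∎

### A.6 Proof of Theorem 6

(i) Let $J\subset\mathcal I$ be a compact interval with $\theta(J)=[\theta_1,\theta_2]$. By Theorem 3(iii) and (A.10), there is $\omega_0$ such that
$$c\,\omega^{-1/\theta_1}\mathbf 1\{\omega\ge\omega_0\}\le j(\xi,\omega)\le C\omega^{-1/\theta_2}\qquad(\xi\in J). \tag{A.13}$$
Integrate the two bounds against $\mathcal N$ to obtain processes $S_1$ and $S_2$. Here $S_2$ is a $\theta_2$-stable subordinator. The process $S_1$ is a $\theta_1$-stable subordinator with a locally finite set of jumps removed, which does not change the dimension of its range.

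On a time interval where $\Xi$ stays in $J$, the increments of $-\Xi$ lie between those of $S_1$ and $S_2$. So the image of that interval under $\Xi$ is a Lipschitz image of its image under $S_2$, and it has a Lipschitz map onto its image under $S_1$. Its dimension therefore lies in $[\theta_1,\theta_2]$. Almost surely this holds for all $J$ with rational endpoints and all nondegenerate time intervals.

Every point of $\mathcal R\cap\mathcal I$ has the form $\Xi(u)$ or $\Xi(u-)$, so each of its neighborhoods contains the image of such a time interval. Taking the closure adds only countably many points. Hence the local dimension of $\mathcal R$ at $\xi$ is $\theta(\xi)$. Since $\theta$ is locally bi-Lipschitz, the local dimension of $\mathcal C$ at $t$ is $t$. Finally, $\mathcal C$ is a countable union of sets of dimension less than one, so it is null.

(ii) Let $J=[\lambda,\eta]$, with $\lambda$ so close to $\eta_{crit}$ that $\theta(J)$ overlaps the given interval in a nondegenerate interval. For $\omega_1\ge\omega_0$, consider two events: $\mathcal N$ has no point in $(0,1]\times(0,\omega_1]$, and the points with $\omega>\omega_1$ contribute more than $\eta$ to $S_1(1)$. They are independent and have positive probability.

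On their intersection, $\Xi$ crosses $J$ by jumps of size at most $C\omega_1^{-1/\theta_2}$. For large $\omega_1$ it cannot skip the given interval.

(iii) Put $h:=\eta-\theta^{-1}(t)$ and $Y_h(u):=(\eta-\Xi(h^{\theta_0}u))/h$. This process is driven by a Poisson measure with Lebesgue intensity, and its jump function is
$$j_h(y,\omega)=j(\eta-hy,\,h^{-\theta_0}\omega)/h.$$
Uniformly for $y\in[0,2]$ we have $h^{\theta(\eta-hy)-\theta_0}\to1$. Theorem 3(iii) therefore gives $j_h(y,\omega)\to(\omega/c(\eta))^{-1/\theta_0}$, uniformly in such $y$. By (A.10), $j_h(y,\omega)\le C\omega^{-1/\theta'}$ for $\omega\ge1$ and some $\theta'<1$.

Drive all the $Y_h$ with one Poisson measure. On bounded time intervals, only finitely many points have $\omega<1$. By dominated convergence, $Y_h$ converges uniformly to a $\theta_0$-stable subordinator, up to and including its passage above 2. So its first value above 1 converges to that of the subordinator. Since $\theta'(\eta)\ne0$, this value equals $(1+o(1))(\Theta(t)-\theta_0)/(t-\theta_0)$. The arcsine law of Section 2 finishes the proof. ∎

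## Appendix B. Supporting Lemmas

The first three lemmas concern the chain (3.1) with labels.

**Lemma 7.** *Suppose that $\underline\eta\le\kappa_k\le\eta+1$.*

*(a) If $z_k\le1$, then $\mathbb E[z_{k+1}+\kappa_k-\kappa_{k+1}\mid\mathcal F_k]\le C(z_k+1/n)$.*

*(b) For each $r>0$ there is $c_r>0$ such that, for large $n$, $z_k\ge r$ implies $\mathbb P(\kappa_{k+1}\le0\mid\mathcal F_k)\ge c_r$.*

*(c) $\mathbb P(\kappa_k-\kappa_{k+1}\ge c/n\mid\mathcal F_k)\ge c$.*

*Proof.* Part (a) follows from (3.1)–(3.3).

For (b), let $e=w_k/\|w_k\|$. Then $\|g_{k+1}\|\ge(\underline\eta r)^{1/2}\|H_{k+1}e\|-\eta n^{-1/2}\|q_{k+1}\|$. This exceeds 1 with probability bounded below, and then $\kappa_{k+1}\le0$ by (3.3).

For (c), condition on everything except the noise $\varepsilon_i$ of one sample of the batch, and suppose that $\|a_i\|\ge1$. The inequality $\|g_{k+1}\|<\eta n^{-1/2}/b$ confines $\varepsilon_i$ to an interval of length 2. By (A2), the probabilities of such intervals are bounded away from one. Now use (3.3). ∎

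**Lemma 8.** *Let $\eta_{crit}<\lambda<\eta$ and $\theta(\lambda)<p<1$. For large $n$,*
$$\mathbb E\sum_{k<T_\lambda}\big((z_k^p\wedge1)+n^{-p}\big)\le C.$$

*Proof.* We have $m(\xi,p)>1$ on $[\lambda,\eta+2]$. Choose $\delta,c>0$ and $M\ge1$ such that $\mathbb E_\xi\min((1-\delta)N^p,M)\ge1+2c$ on this interval. For a constant $R$ to be fixed, put
$$\phi(z):=\min\{(z^p-Rn^{-p})^+,\ M\}.$$
We show that, when $k<T_\lambda$ and $z_k\le1$,
$$\mathbb E[\phi(z_{k+1})\mid\mathcal F_k]-\phi(z_k)\ge c'(z_k^p+n^{-p}).$$

By (3.2), $z_{k+1}^p\ge(1-\delta)N^pz_k^p-Cn^{-p}\|q_{k+1}\|^{2p}$. Hence
$$\mathbb E[\phi(z_{k+1})\mid\mathcal F_k]\ge(1+2c)z_k^p-(C+R)n^{-p}.$$
If $z_k^p\ge Rn^{-p}$, the increment is at least $2cz_k^p-Cn^{-p}$. This suffices once $R$ is large.

If $z_k^p<Rn^{-p}$, then $\phi(z_k)=0$ and $\sqrt n\,w_k$ is bounded. By (A2), with positive probability $\|H_{k+1}\|\le4$ while $\|q_{k+1}\|$ exceeds any prescribed constant. So $z_{k+1}^p\ge(R+1)n^{-p}$ with probability bounded below, which again suffices.

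When $z_k>1$, the increment is at least $-M$. By Lemma 7(b), the expected number of such steps before $T_\lambda$ is bounded. Sum the increments over $k<T_\lambda\wedge K$, use $0\le\phi\le M$, and let $K\to\infty$. ∎

**Lemma 9.** *Let $\underline\eta<\lambda<\eta_{max}$ and $0<p<\theta(\lambda)$. There is $r_0\in(0,1]$ such that, when $\underline\eta\le\kappa_k\le\lambda$ and $z_k\le r_0$,*
$$\mathbb E[z_{k+1}^p\mid\mathcal F_k]\le(1-c)z_k^p+Cn^{-p}. \tag{B.1}$$
*From any starting state with $\underline\eta\le\kappa_0\le\lambda$, for all $K$ and all $r\le r_0$,*
$$\mathbb P(\tau_r\le K\wedge T)\le r^{-p}\big(z_0^p+CKn^{-p}\big).$$
*If $p\le1$, then also $\mathbb E[\bar\kappa_0-\bar\kappa_K]\le C(z_0^p+Kn^{-p})$.*

*Proof.* Choose $r_0$ with $\theta(\lambda+r_0)>p$. Then $m(\cdot,p)$ is bounded away from 1 from above on $[\underline\eta,\lambda+r_0]$. By (3.2), for any $\delta>0$,
$$z_{k+1}^p\le(1+\delta)N^pz_k^p+C_\delta n^{-p}\|q_{k+1}\|^{2p}.$$
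A small $\delta$ gives (B.1). Summing (B.1) up to $\varsigma:=K\wedge T\wedge\tau_r$ yields
$$\mathbb Ez_\varsigma^p+c\,\mathbb E\sum_{k<\varsigma}z_k^p\le z_0^p+CKn^{-p}.$$
The second claim follows by Markov's inequality.

For the third, take $r=r_0$. By (3.3), each step before $\varsigma$ lowers $\bar\kappa$ by at most $C(z_k^p+n^{-p})$ in conditional expectation. The drop between times $\varsigma$ and $K$ is bounded, and it vanishes unless $\tau_r\le K\wedge T$. ∎

The last two lemmas concern the free chain. By (3.1) and (A.1), its step is
$$z_{k+1}=z_kN,\qquad \xi_{k+1}=\frac{(\xi_k-z_kB\Gamma)^2}{\xi_k},\qquad \|g_{k+1}\|^2=\frac{z_kB\Gamma^2}{\xi_k}, \tag{B.2}$$
where $\Gamma$ has conditional density $\gamma_{\xi_k}$.

For $k<T$ we have $z_k\le\xi_k$, and so $z_kB\Gamma/\xi_k\le\|g_{k+1}\|$. If also $k+1<T$, then $\|g_{k+1}\|<1$ by (3.3). Hence $\xi_k$ is nonincreasing before time $T$, and it stays above $\underline\eta$.

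**Lemma 10.** *Let $J\subset\mathcal I$ be a compact interval, $p\in\theta(J)$ and $p_*:=\frac12\min\theta(J)$. Start the free chain from $(\xi,z)$, with $\xi\ge\underline\eta$ and $\theta(\xi)\ge p$. With constants uniform in $p$, $\xi$ and $z$:*

*(a) $\mathbb E[z_k^{p_*};\,k<T]\le(1-c)^kz^{p_*}$.*

*(b) $\mathbb E[D\wedge\delta]\le Cz^p\delta^{1-p}$ for all $\delta>0$. In particular, $\mathbb ED\le Cz^p$.*

*(c) $\mathbb E\sum_{k<T}z_k^p\le Cz^p(1+\log^+(1/z))$.*

*Proof.* Before time $T$ we have $\xi_k\in[\underline\eta,\xi]$, so $m(\xi_k,p_*)\le1-c$ and $m(\xi_k,p)\le1$. The first inequality gives (a).

By the second, $z_{k\wedge T}^p$ is a supermartingale. So a band $(h,2h]$ is visited before $T$ with probability at most $(z/h)^p$. After a visit, (a) bounds the expected number of further visits by a constant. Hence
$$\mathbb E\,\#\{k<T:\ h<z_k\le2h\}\le C\min\{1,(z/h)^p\}.$$
Summing over dyadic bands below $\eta_{max}$ gives (c).

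By (3.3) and (B.2), $D\le z+\sum_{k<T}z_k\Gamma_{k+1}^2$. Therefore
$$\mathbb E[D\wedge\delta]\le z\wedge\delta+C\sum_{l\in\mathbb Z}\delta\min(2^l,1)\Big(\frac z{2^l\delta}\Big)^p\le Cz^p\delta^{1-p},$$
since $p$ is bounded away from 0 and 1. ∎

Comparing two free chains driven by the same data would require control of derivatives along a catapult. We avoid this by coupling the variables $\Gamma$, which makes the two heights $z_k$ coincide exactly.

**Lemma 11.** *Let $\tilde\xi<\xi$ lie in a compact interval $J\subset\mathcal I$, and put $\Delta=\xi-\tilde\xi$ and $p=\theta(\xi)$. The free chains started from $(\xi,z)$ and $(\tilde\xi,z)$ can be coupled so that*
$$\mathbb E|D-\tilde D|\le C\Delta\min\big\{1,\ z^p(1+\log^+(1/z))\big\}.$$

*Proof.* At each step use the same $B$, and couple $\Gamma$ and $\tilde\Gamma$ maximally. Let $\varsigma$ be the first step at which they differ. After time $\varsigma\wedge\tilde T$, let the chains run independently.

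While the chains are coupled, $z_k=\tilde z_k$. By (B.2), the difference $\Delta_k:=\xi_k-\tilde\xi_k=\kappa_k-\tilde\kappa_k$ satisfies
$$\Delta_{k+1}=\Delta_k\Big(1-\frac{(z_kB\Gamma)^2}{\xi_k\tilde\xi_k}\Big).$$
If $\Delta_k\ge0$ and $k<\tilde T$, the fraction is at most $\|\tilde g_{k+1}\|^2$. By (3.3), this is at most $(\tilde\kappa_k-\tilde\kappa_{k+1})/\underline\eta$, and it is less than 1 when $k+1<\tilde T$. By induction,
$$0\le\Delta_k\le\Delta,\qquad \Delta-\Delta_k\le\Delta\tilde D/\underline\eta\qquad(k<\varsigma\wedge\tilde T). \tag{B.3}$$
There are three cases.

1. If $\varsigma=\tilde T=\infty$, then $|D-\tilde D|=\Delta-\lim_k\Delta_k\le C\Delta\tilde D$.

2. If $\tilde T<\varsigma$, then $\Delta_{\tilde T}\le\Delta$, so $\kappa_{\tilde T}<\underline\eta+\Delta$ and $|D-\tilde D|\le\Delta$. Here $\tilde D=\tilde\xi-\underline\eta\ge c$, so again $|D-\tilde D|\le C\Delta\tilde D$.

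3. If $\varsigma=k+1\le\tilde T$, then $|D-\tilde D|\le C\Delta\tilde D+R_k+\tilde R_k$ by (B.3), where $R_k:=\kappa_k-\bar\kappa_\infty$ is the remaining drop and $\tilde R_k$ is its analogue.

In the third case, (3.3) and Lemma 10(b) at time $k+1$ give
$$\mathbb E[R_k\mid\mathcal F_{k+1}]\le z_k\Gamma^2+C(z_kN)^p\le Cz_k^p(1+\Gamma^2).$$
On the event that the coupling fails at this step, $\Gamma$ has the conditional sub-probability density $(\gamma_{\xi_k}-\gamma_{\tilde\xi_k})^+$. By (A.2), this is at most $C\Delta\bar\gamma$. The same bounds hold for the other chain. So on $\{k<\varsigma\wedge\tilde T\}$,
$$\mathbb E\big[R_k+\tilde R_k;\ \varsigma=k+1\mid\mathcal F_k\big]\le C\Delta z_k^p.$$

Adding the three cases gives
$$\mathbb E|D-\tilde D|\le C\Delta\Big(\mathbb E\tilde D+\mathbb E\sum_{k<\tilde T}\tilde z_k^{\,p}\Big).$$
By Lemma 10, the bracket is at most $Cz^p(1+\log^+(1/z))$. It is also bounded by a constant, because $\tilde D$ is bounded and the sum is empty when $z>\eta_{max}$. ∎
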